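# A duality approach to the uniform consistency of the zonoid depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ and $P_n$ be probabilities on $\mathbb{R}^d$ with finite first moment, and suppose that $P(\partial H)=0$ for every closed halfspace $H$ with $P(H)=1$. We give a short proof of the result of Cascos and López-Díaz that the zonoid depths of $P_n$ converge uniformly to that of $P$, provided that $\{P_n\}_n$ converges weakly to $P$ and is uniformly integrable. The last requirement is missing from the original statement, and we show that it is necessary.

*Keywords:* Duality, Uniform consistency, Uniform integrability, Zonoid depth

*AMS subject classifications:* 62H12, 60D05, 62G20

## 1. Introduction

The *zonoid depth* of a point $x$ with respect to a probability $P$, see [3, 6], is the largest mass of a portion of $P$ whose barycentre is $x$. It equals 1 at the mean and decays towards the outskirts of the distribution, so it ranks points by centrality. In practice $P$ is replaced by an approximation $P_n$, and one wants the resulting error to be small at all points at once.

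Cascos and López-Díaz, Theorem 3.1 [1], state that this is so when $P_n$ converges weakly to $P$ and no hyperplane bounding a halfspace of full $P$-probability carries $P$-mass. Their proof starts from three results of [6, 7]: the Hausdorff continuity of lift zonoids, that of zonoid trimmed regions, and a description of the region of level zero. It then studies segments in the boundary of the lift zonoid, shows that the trimmed regions are strictly nested, and concludes by a compactness argument on radius-vector functions.

A second route is due to Dyckerhoff. For convex depths that are continuous in $x$ and satisfy a range condition, Theorems 4.3 and 4.8 [2] derive uniform convergence from the convergence of the trimmed regions. Examples 4.3 and 4.5 [2] apply this to the zonoid depth of distributions with a density. The continuity of the depth and the convergence of the regions must be established beforehand.

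The present proof needs none of these ingredients. One application of the separation theorem writes the depth as the infimum of a function on $\mathbb{R}^d$. Either this function grows linearly, and then its infimum is stable under perturbations, or the condition on $P$ forces the infimum to be zero.

The statement in [1] needs one correction. Weak convergence alone does not suffice, see Example 3.1 below. The proof in [1] uses the Hausdorff convergence of lift zonoids, which is equivalent to weak convergence together with uniform integrability, see [4, 7]. We make this hypothesis explicit, and Proposition 3.1 shows that a weakly convergent sequence without it never satisfies the conclusion. Our theorem therefore covers every case in which the statement in [1] is true.

Section 2 fixes the notation and recalls two textbook facts. Section 3 contains the proof and a discussion of the hypotheses.

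## 2. Preliminaries

We write $a_+=\max\{a,0\}$ and denote the unit sphere of $\mathbb{R}^d$ by $S^{d-1}$. As in [1], every probability on $\mathbb{R}^d$ is Borel and has finite first moment. Throughout, $X$ and $X_n$ are random vectors with laws $P$ and $P_n$, and $g$ ranges over the measurable functions from $\mathbb{R}^d$ to $[0,1]$.

The *lift zonoid* $\mathrm{Z}(P)\subset\mathbb{R}^{d+1}$ is the set of all points $(\mathrm{E}\,g(X),\mathrm{E}[Xg(X)])$. It is convex and compact, being the image of the weak\*-compact convex set $\{0\le g\le 1\}\subset L^\infty(P)$ under a weak\*-continuous linear map. The *zonoid depth* $\mathrm{ZD}(x;P)$ is the largest $\alpha\ge 0$ with $(\alpha,\alpha x)\in \mathrm{Z}(P)$, that is,

$$\mathrm{ZD}(x;P)=\max\big\{\mathrm{E}\,g(X):\ \mathrm{E}[g(X)(X-x)]=0\big\}. \tag{1}$$

The sequence $\{P_n\}_n$, or $\{X_n\}_n$, is *uniformly integrable* if $\sup_n\int_{\|y\|>R}\|y\|\,\mathrm{d}P_n(y)\to0$ as $R\to\infty$. We use the following facts, see Chapter 4 of [5].

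- (Skorokhod) If $P_n\to P$ weakly, then $X_n$ and $X$ can be chosen on one probability space so that $X_n\to X$ almost surely.
- (Vitali, Scheffé) For integrable random vectors with $X_n\to X$ almost surely, uniform integrability, $\mathrm{E}\|X_n\|\to\mathrm{E}\|X\|$ and $\mathrm{E}\|X_n-X\|\to0$ are equivalent.

## 3. Main result

We begin with the dual of problem (1), for which no novelty is claimed. It restates the formula for the support function of the lift zonoid [7], and for empirical probabilities it is linear programming duality applied to the formulation in [3]. For $d=1$ and $u\geq 0$, its right-hand side is the known formula for the buffered probability of exceedance [8].

**Lemma 3.1.** *For every $P$ and every $x\in\mathbb{R}^d$,*

$$\mathrm{ZD}(x;P)=\inf_{u\in\mathbb{R}^d}\mathrm{E}\big(1+\langle u,X-x\rangle\big)_+ . \tag{2}$$

*Proof.* If $g$ satisfies the constraint in (1), then for every $u$

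$$\mathrm{E}\,g(X)=\mathrm{E}\big[g(X)(1+\langle u,X-x\rangle)\big]\le \mathrm{E}\big(1+\langle u,X-x\rangle\big)_+ .$$

Conversely, let $\alpha>\mathrm{ZD}(x;P)$. Separating $(\alpha,\alpha x)$ strictly from $\mathrm{Z}(P)$ gives an affine function $\ell(y)=s+\langle w,y\rangle$ such that $\alpha\,\ell(x)>\mathrm{E}[g(X)\ell(X)]$ for all $g$. The indicator of $\{\ell>0\}$ yields $\alpha\,\ell(x)>\mathrm{E}\,\ell(X)_+\ge0$. Hence $\ell(x)>0$, and dividing by it we get $\alpha>\mathrm{E}(1+\langle u,X-x\rangle)_+$ with $u=w/\ell(x)$. □

The choice $u=x/\|x\|^2$ in (2) shows that

$$\mathrm{ZD}(x;P)\le \mathrm{E}\|X\|/\|x\|\qquad\text{for } x\ne0 . \tag{3}$$

The assumption on the limit distribution is the one in [1]:

(C) if a closed halfspace $H$ has $P(H)=1$, then $P(\partial H)=0$.

**Theorem 3.1.** *Let $P$ satisfy (C), and let $\{P_n\}_n$ be uniformly integrable and converge weakly to $P$. Then*

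$$\lim_n\ \sup_{x\in\mathbb{R}^d}|\mathrm{ZD}(x;P_n)-\mathrm{ZD}(x;P)|=0 . \tag{4}$$

*Proof.* Choose $X_n$ and $X$ with $\mathrm{E}\|X_n-X\|\to0$. We first show that

$$x_n\to x\quad\text{implies}\quad \mathrm{ZD}(x_n;P_n)\to\mathrm{ZD}(x;P). \tag{5}$$

By Lemma 3.1, these depths are the infima of

$$f_n(u)=\mathrm{E}\big(1+\langle u,X_n-x_n\rangle\big)_+\quad\text{and}\quad f(u)=\mathrm{E}\big(1+\langle u,X-x\rangle\big)_+ .$$

Since $a\mapsto a_+$ is 1-Lipschitz,

$$|f_n(u)-f(u)|\le\eta_n\|u\|,\qquad\text{where }\ \eta_n=\mathrm{E}\|X_n-X\|+\|x_n-x\|\to0 .$$

Thus $f_n\to f$ pointwise, and $\limsup_n\inf f_n\le\inf f$. To see that $\liminf_n\inf f_n\ge\inf f$, let $r$ be the minimum over $S^{d-1}$ of the continuous function $v\mapsto\mathrm{E}\langle v,X-x\rangle_+$.

- If $r>0$, then $f(u)\ge r\|u\|$ gives $f_n\ge(1-\eta_n/r)f$. Hence $\inf f_n\ge(1-\eta_n/r)\inf f$ as soon as $\eta_n<r$.
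- If $r=0$, then $\langle v,X-x\rangle\le0$ almost surely for some $v\in S^{d-1}$, and by (C) the inequality is almost surely strict. By dominated convergence $f(tv)\to0$ as $t\to\infty$. Hence $\inf f_n\ge0=\inf f$.

This proves (5).

If (4) fails, there are $\varepsilon>0$ and points $x_n$ with $|\mathrm{ZD}(x_n;P_n)-\mathrm{ZD}(x_n;P)|\ge\varepsilon$ along a subsequence. One of the two depths is then at least $\varepsilon$. As $\sup_n\mathrm{E}\|X_n\|<\infty$, these points are bounded by (3), and we may assume that they converge to some $x$. By (5), applied to $\{P_n\}_n$ and to the constant sequence $P$, both depths tend to $\mathrm{ZD}(x;P)$, a contradiction. □

The proof of the theorem is complete, and we turn to its hypotheses. The usual escape of mass to infinity shows that uniform integrability cannot be dropped.

**Example 3.1.** Let $P$ be uniform on $[0,1]$, so that (C) holds, and let $P_n=(1-1/n)P+(1/n)\delta_{2n}$, where $\delta_{2n}$ is the unit mass at $2n$. Then $P_n\to P$ weakly, but the mean $m_n$ of $P_n$ is at least 2. Therefore $\mathrm{ZD}(m_n;P_n)=1$ and $\mathrm{ZD}(m_n;P)=0$ for all $n$.

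In fact it cannot be weakened at all.

**Proposition 3.1.** *If $\{P_n\}_n$ converges weakly to $P$ and (4) holds, then $\{P_n\}_n$ is uniformly integrable.*

*Proof.* Choose $X_n\to X$ almost surely, and let $\varepsilon_n$ be the supremum in (4). Fix $v\in S^{d-1}$ and take $t\in\mathbb{R}$ such that $\ell(y)=\langle v,y\rangle-t$ satisfies $P(\ell>0)>0$. By weak convergence, $\alpha_n=P_n(\ell>0)$ has a positive lower limit.

For large $n$ put $x_n=\mathrm{E}[X_n\mid\ell(X_n)>0]$. Then $\ell(x_n)=\mathrm{E}\,\ell(X_n)_+/\alpha_n>0$, and the indicator of $\{\ell>0\}$ in (1) gives $\mathrm{ZD}(x_n;P_n)\ge\alpha_n$. Taking $u=v/\ell(x_n)$ in (2), we obtain

$$\alpha_n-\varepsilon_n\le\mathrm{ZD}(x_n;P)\le\frac{\mathrm{E}\,\ell(X)_+}{\ell(x_n)}=\alpha_n\,\frac{\mathrm{E}\,\ell(X)_+}{\mathrm{E}\,\ell(X_n)_+}.$$

Since $\varepsilon_n/\alpha_n\to0$, it follows that $\limsup_n\mathrm{E}\,\ell(X_n)_+\le\mathrm{E}\,\ell(X)_+$, and Fatou's lemma gives $\mathrm{E}\,\ell(X_n)_+\to\mathrm{E}\,\ell(X)_+$. The variables $\ell(X_n)_+$ are therefore uniformly integrable, and so are $\langle v,X_n\rangle_+\le\ell(X_n)_++|t|$. Finally, $\|X_n\|$ is at most the sum of $\langle v,X_n\rangle_+$ over the $2d$ signed coordinate vectors $v$. □

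**Remark 3.1.** Condition (C) cannot be weakened either, since the translation argument of Example 3.1 [1] applies to every $P$ that violates it. Suppose that $H$ has outer unit normal $v$, with $P(H)=1$ and $P(\partial H)>0$. The laws $P_n$ of $X-v/n$ are uniformly integrable and converge weakly to $P$. At $x=\mathrm{E}[X\mid X\in\partial H]$, however, (1) gives $\mathrm{ZD}(x;P)\ge P(\partial H)$, while $u=nv$ in (2) gives $\mathrm{ZD}(x;P_n)=0$.

We close with the statistical consequence, Corollary 3.1 [1], which needs no correction.

**Corollary 3.1.** *Let $P$ have finite first moment and satisfy (C), and let $P_n$ be the empirical probability of the first $n$ terms of an i.i.d. sequence with law $P$. Then (4) holds almost surely.*

*Proof.* By the strong law of large numbers, almost surely $P_n\to P$ weakly and $\int\|y\|\,\mathrm{d}P_n(y)\to\int\|y\|\,\mathrm{d}P(y)$. Each such realization of $\{P_n\}_n$ is uniformly integrable by the facts in Section 2, so Theorem 3.1 applies to it. □
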